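\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\esin}{\operatorname{\widetilde{\sin}}}

\title{Lossless Meshed Power Grids: Passive Wiring and Synchronization up to the Max-Flow Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A power grid can synchronize only if no set of sites exports more power than the lines leaving it can carry. On a radial grid, such as the hub-and-spokes network proposed for the Moon, the strict form of this cut condition is also sufficient. On a conventionally wired mesh it is not, and the usual remedy is active flow control. We prove that in the lossless, fixed-voltage swing model the gap can be closed passively on every topology. We assume that each transmission corridor may be divided into strands of the same total coupling, and that on-site junctions and lines are unrestricted. One fixed network of sinusoidal couplings then has a stable synchronized mode for every load pattern and every set of corridor outages that satisfy the cut condition with a prescribed, arbitrarily small margin. With instantaneous junctions, it can also be made to keep synchronism under arbitrarily fast bounded load changes and non-islanding outages that respect this margin. Counting only corridor mass, we obtain sharp worst-case comparisons between hub-and-spokes grids and the lightest passive grids under symmetric load bounds. The construction is an existence proof: it is at least exponentially large, and it responds slowly.
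\end{abstract}

\section{Introduction}

Coupled oscillators reach a common frequency without being told to, and alternating current power grids rely on this fact. The same physics decides how power divides among parallel routes, and it can decide badly. Phase differences must add up correctly around every loop, so one line may saturate while others are nearly idle \cite{manik}. Adding a line can even destroy synchronization \cite{braess}.

Radial grids have no loops. They have a stable synchronized mode when each line can carry, with some margin, the net export of the sites behind it \cite{dekker,dcb,simpson}. Walth, Sajadi, Carbone and Hodge \cite{walth} derived this condition for the hub-and-spokes grid planned for the lunar surface and proposed it as a passive control scheme, needing no sensors or communication. They adopted that topology on the strength of mass trade studies. They also observed that kilohertz operation makes long-distance coupling scarce, and they raised the extension to connected hubs and meshes as a next step.

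For a given mesh, synchronization conditions must account for loop flows. Examples are the test of D\"orfler, Chertkov and Bullo \cite{dcb}, cutset projections \cite{jafarpour}, and the convex formulation and certificates of \cite{hartmann,bacic}. Couplings can be optimized for given or uncertain injections \cite{fazlyab,mika}, but the loop constraints remain. These constraints can be removed by controllable phase shifters or flow control buses \cite{farivar,leibfried}, which are reset as the load changes. A mesh with enough such devices reaches the max-flow limit, where only the capacities of cuts matter.

We ask whether a grid in which nothing is ever adjusted can reach the same limit. In the lossless, fixed-voltage model it can, on every topology, if the coupling between sites is budgeted and the wiring within sites is free. A single fixed network serves all loads and all corridor outages that satisfy the cut condition with a prescribed margin. More generally, fixed networks approximate every routing rule that respects the budgets and is continuous and odd on each island. We also prove a transient synchronization theorem for these networks, and we determine how much corridor mass a hub-and-spokes design can waste.

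The proof combines a finite piece of an abelian covering graph \cite{sunada} with the ridge-function argument of Leshno, Lin, Pinkus and Schocken \cite{leshno}. Computing with nonlinear circuits is an old idea. Dennis \cite{dennis} solved flow problems with ideal diodes and internal sources, and Scellier and Mishra \cite{scellier} proved universal approximation for resistor and diode networks with amplified inputs. Our only element is the sinusoidal line, our only inputs are the loads, and any signal that travels between sites is charged to the transmission budget. The covering graph is what makes that charge negligible.

\section{Results}

\subsection{Design Structure}

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$ and $n\ge2$. Its vertices are \emph{sites} and its edges are \emph{corridors}. Corridor $e$ has a coupling budget $K_e>0$. Orient the corridors arbitrarily and let $B$ be the incidence matrix, so that $(Bf)_i$ is the net outflow of a flow $f$ from site $i$.

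A \emph{wiring} is a finite network whose nodes are located at sites. Each site $i$ has one \emph{machine} node, also called $i$, which carries its generation and load. All other nodes are \emph{junctions}. Each line $l$ has a fixed coupling $k_l>0$. It is either a \emph{local line}, joining two nodes at one site, or a \emph{strand} of a corridor, joining nodes at the two ends of that corridor.

A wiring is \emph{within budget} if the couplings of the strands of each corridor $e$ add up to at most $K_e$. Junctions and local lines are not charged. The \emph{plain wiring} has no junctions and one strand of coupling $K_e$ in each corridor.

An \emph{outage} $F\subseteq E$ removes all strands of the corridors in $F$. The components of $G-F$ are called \emph{islands}. Junctions cut off from every machine have no effect on the machines and are ignored.

\subsection{Dynamic Model}

All lines are lossless, and every node, including every junction, has a fixed voltage magnitude. Machines $i$ and junctions $a$ obey
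\begin{equation}\label{eq:swing}
\begin{aligned}
m_i\ddot\delta_i+D_i\dot\delta_i&=A_i-\sum_{l=(i,b)}k_l\sin(\delta_i-\delta_b),\\
0&=\sum_{l=(a,b)}k_l\sin(\delta_a-\delta_b).
\end{aligned}
\end{equation}
Here $m_i>0$ is the inertia, $D_i>0$ the damping and $A_i$ the generation minus the load. The sums run over the surviving lines at the node. For the plain wiring of a star this is the model of \cite{walth}.

If the machines of an island share a frequency, then it equals $\Delta\omega_{sync}=\sum A_i/\sum D_i$, with sums over that island. Define the \emph{injections}
\[
P_i=A_i-D_i\,\Delta\omega_{sync},
\]
and put $P_a=0$ at junctions. A \emph{synchronized mode} is a vector of real phases satisfying
\begin{equation}\label{eq:mode}
\sum_{l=(a,b)}k_l\sin(\delta_a-\delta_b)=P_a\quad\text{at every node }a.
\end{equation}
For $0<\gamma\le\pi/2$, real phases are \emph{$\gamma$-cohesive} if $|\delta_a-\delta_b|<\gamma$ on every surviving line. When $\gamma=\pi/2$ we say \emph{cohesive}. These differences are not reduced modulo $2\pi$, so a cohesive mode has winding number zero around every loop.

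Write $P(S)=\sum_{i\in S}P_i$, and similarly for other vectors. Let $\partial S$ be the set of corridors with exactly one end in $S$. The \emph{cut condition} is
\begin{equation}\label{eq:cut}
|P(S)|\le K(\partial S\setminus F)\quad\text{for all }S\subseteq V.
\end{equation}
Let $Z_F\subset\R^n$ be the polytope it defines. By the max-flow min-cut theorem in Gale's form \cite{gale},
\begin{equation}\label{eq:gale}
Z_F=\{Bf:\ |f_e|\le K_e,\ f_e=0\text{ for }e\in F\}.
\end{equation}
On an intact star with hub $1$, condition \eqref{eq:cut} reads $|A_i-D_i\Delta\omega_{sync}|\le K_{1i}$. Its strict form is the criterion of \cite{walth}.

On a mesh, the plain wiring can fall far short of \eqref{eq:cut}. Join two sites by one direct corridor and by $q\ge2$ disjoint routes of $q$ corridors each, all with budget $1$. The cut condition allows a transfer of $q+1$ between them. A cohesive mode of the plain wiring transfers less than $1+q\sin(\pi/(2q))<1+\pi/2$.

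\subsection{Existence and Stability of Synchronized Modes}

Our main result is that a suitable wiring removes this loss entirely, up to an arbitrarily small margin.

\begin{theorem}\label{thm:cut}
Let $G$ and its budgets be arbitrary, let $0<\gamma\le\pi/2$, and let $0<r<\sin\gamma$. There is one wiring within budget that has a $\gamma$-cohesive mode for every outage $F\subseteq E$ and every $P\in rZ_F$. Up to rotations of the islands, this mode is the only cohesive one, depends continuously on $P$, and is locally exponentially stable for all $m_i,D_i>0$.

Conversely, no wiring within budget has a $\gamma$-cohesive mode when $P\notin(\sin\gamma)Z_F$.
\end{theorem}

With $\gamma=\pi/2$, the factor $r$ may be as close to $1$ as we like. The converse uses only conservation of power and the limit on each strand, so it also binds a grid with lossless flow controllers. Theorem~\ref{thm:cut} therefore matches the best performance of such controllers, even if they know all loads and all outages.

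Existence and local stability persist when the junctions are themselves swing nodes, with any inertia and sufficiently small positive damping, provided that $\Delta\omega_{sync}$ ranges over a bounded set. The wiring may also have modes with nonzero winding, about which we claim nothing.

Theorem~\ref{thm:cut} follows from a description of what fixed wirings can do. A \emph{routing rule} assigns two objects to each connected subgraph $I=(V_I,E_I)$ of $G$ with at least one corridor. The first is a compact set $\mathcal P_I=-\mathcal P_I$ of zero-sum vectors in $\R^{V_I}$. The second is a map $f^I:\mathcal P_I\to\R^{E_I}$ with $B_If^I(P)=P$, where $B_I$ is the incidence matrix of $I$. A \emph{scenario} is a pair $(P,F)$ such that $P$ vanishes at isolated sites of $G-F$ and $P|_{V_I}\in\mathcal P_I$ on every other island $I$.

\begin{theorem}\label{thm:rule}
Suppose that every $f^I$ is continuous and odd, and that $|f^I_e|<K_e\sin\gamma$ throughout. For each $\varepsilon>0$, some wiring within budget has a $\gamma$-cohesive mode in every scenario, with total flow in each corridor $e$ of each island $I$ within $\varepsilon$ of $f^I_e(P|_{V_I})$.

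Conversely, in any wiring, the corridor flows of a cohesive mode on an island depend only on that island and its injections. They are continuous and odd in those injections.
\end{theorem}

Both theorems are proved in Supplementary Notes 1 through 5. The next subsection summarizes the construction.

\subsection{Network Topology}

Consider first a ring of corridors. Divide each corridor into $L$ strands and connect them as a helix that goes around the ring $L$ times. Feed each turn with the injections $P/L$. A helix is a path, so it has no loop constraint. Now put a power $z/L$ into one end and remove it from the other. This power passes through every corridor $L$ times, and so it adds $z$ to the flow around the ring. A signal of order $1/L$ thus controls a loop flow of order one.

On a general graph, the helix is replaced by a box of side $L$ in a lattice with one direction for each corridor. Every periodic flow on this lattice that respects the line limits comes from a linear ramp of phases. The power fed to the faces of the box selects the flow.

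The face signals are produced by auxiliary circuits made of the same sinusoidal lines. A triangle of lines divides power nonlinearly and acts as an activation function. A pair of strands with a local bypass passes a signal along a corridor exactly when that corridor is intact. These elements approximate the routing rule while conserving power exactly. The circuits are fixed first and then scaled by about $1/L$, so their share of the budget tends to zero however complicated they are.

Finally, each stage must drive the next without being disturbed by it. We arrange this by replacing local lines with series chains of very different lengths.

\subsection{Synchronization under Changing Loads}

The existence of a stable mode does not mean that the grid reaches it after a disturbance. In our wiring, however, each machine is attached through long chains to an interior whose phase differences are comparatively small. The machines therefore see a hub-and-spokes grid, with the whole mesh as the hub. This gives control of large transients.

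In the next theorem the junction phases are always taken on the cohesive branch of their equations. When the outage changes, machine phases and frequencies stay continuous and the junction equations are solved again.

\begin{theorem}\label{thm:dyn}
Given $m_i,D_i>0$ and $\Omega>0$, the wiring of Theorem~\ref{thm:cut} can be chosen with the following further property. Let $\mathcal F$ be any nonempty family of outages that each leave $G$ connected, and put $Z=\bigcap_{F\in\mathcal F}Z_F$. Suppose that:
\begin{enumerate}
\item $F(t)\in\mathcal F$ changes finitely often in bounded intervals;
\item $A(t)$ is measurable, $|A_i(t)|\le\Omega$, and $P(t)\in rZ$;
\item $|\dot\delta_i(0)|\le\Omega$, and the initial machine phases are each within $\Omega$ of those of a cohesive mode for $F(0)$ and some $P^0\in rZ$.
\end{enumerate}
Then \eqref{eq:swing} has a unique cohesive solution for all $t\ge0$, and it is $\gamma$-cohesive at all times. If $A$ and $F$ are eventually constant, it converges, up to rotation, to the mode of Theorem~\ref{thm:cut}.
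\end{theorem}

There is no limit on how fast the loads vary. Taking $P^0=0$ and $\Omega\ge\pi$ covers every initial position of the machine phases on the circle. The proof, in Supplementary Note 6, shows that the power entering the mesh is close to a moving average of past injections. That average stays in $rZ$ by convexity. The averaging time is long, so the grid settles slowly.

\subsection{The Mass of a Hub-and-Spokes Grid}

Let corridor $e$ have mass $d_e>0$ per unit of strand coupling, and let $d(i,j)$ be the shortest-path distance with these lengths. Assume there are no outages. The grid must serve every injection in
\[
\mathcal H=\Big\{P:\ \sum_iP_i=0,\ |P_i|\le\bar P_i\Big\},
\]
where $\bar P_i\ge0$ and at least two of these bounds are positive. Spokes of coupling just above $\bar P_i$, laid along shortest paths to a hub, do so. The infimum of their mass is
\[
M_{hub}=\min_{h\in V}\sum_i\bar P_i\,d(i,h).
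\]
Let $M_{pas}$ be the infimum of the corridor mass over all wirings with a cohesive mode for every $P\in\mathcal H$. Let $M_{lin}$ be the corresponding infimum in the linear (DC) approximation, in which line $l$ carries $k_l(\delta_a-\delta_b)$ and this flow may not exceed $k_l$ in magnitude.

\begin{theorem}\label{thm:mass}
\textup{(a)} $M_{pas}$ is the minimum of $\sum_ed_eK_e$ over all $K\ge0$ satisfying
\begin{equation}\label{eq:lp}
K(\partial S)\ge\min\{\bar P(S),\bar P(V\setminus S)\}\quad\text{for all }S\subseteq V.
\end{equation}

\textup{(b)} $M_{hub}\le C(\log n)M_{pas}$ for an absolute constant $C$, and the order $\log n$ is attained. In contrast, $M_{hub}\le2M_{lin}$ always holds.

\textup{(c)} Suppose that the sites lie in the plane, that $d_e$ is Euclidean length, and that $M_{hub}$ is computed with straight spokes to a freely placed hub. Then $M_{hub}\le(2/\sqrt3)M_{pas}$, and the constant is attained.
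\end{theorem}

The proof is in Supplementary Note 7. The comparisons use known tools from communication network design \cite{fst,gos,llr,fekete}. The new point is (a), which says that a passive grid realizes the cut bound.

\section{Perspectives}

Within the model, the design rule of \cite{walth} extends to connected hubs and to arbitrary meshes: check one inequality for each cut. Active flow control cannot enlarge the set of loads that a given corridor budget supports, beyond an arbitrarily small margin.

Theorem~\ref{thm:mass}(c) supports the lunar choice of topology. On flat terrain, with symmetric load bounds and no outage requirement, no mesh saves more than $1-\sqrt3/2\approx13.4\%$ of the corridor mass of the best hub-and-spokes design. Since the proof uses only \eqref{eq:lp}, this also holds for actively controlled meshes.

Theorem~\ref{thm:mass}(b) shows that the nonlinearity of the sine is essential. Linear lines can save at most a factor of two, whereas sinusoidal lines can save a factor of order $\log n$. An angle limit $\gamma$ divides $M_{pas}$ and $M_{hub}$ by $\sin\gamma$, and it divides $M_{lin}$ by $\gamma$. The gap therefore survives however small the permitted line angles are.

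Our wirings are not practical designs. The lattice alone has more than $nL^{|E|}$ junctions, and we give no bound on $L$ or on the chain lengths. Real junctions need voltage support, and real lines have losses and tolerances. It remains open how closely the cut condition can be approached with a limited number of junctions, or with a limit on the settling time.

\section*{Supplementary Information}

\subsection*{Supplementary Note 1: Cohesive Modes}

Let $\esin$ be the continuous function that equals $\sin$ on $[-\pi/2,\pi/2]$ and has slope $1$ elsewhere. It is odd, strictly increasing and $1$-Lipschitz. On any finite network, real phases $\delta$ define line flows $p_l=k_l\esin(\delta_a-\delta_b)$ from $a$ to $b$. Let $\out(\delta)$ be the vector of their net outflows at the nodes. A solution of $\out(\delta)=P$ is a $\gamma$-cohesive mode exactly when $|p_l|<k_l\sin\gamma$ on every line.

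Part (b) of the next lemma is a form of the classical no-gain property of resistor networks.

\begin{lemma}\label{lem:mono}
\textup{(a)} If $P$ sums to zero on each component of the network, then $\out(\delta)=P$ has a solution.

\textup{(b)} If $\delta,\delta'$ have flows $p,p'$, then on every line
\[
|p_l-p'_l|\le\|\out(\delta)-\out(\delta')\|_1 .
\]
\end{lemma}

\begin{proof}
(a) The function $\sum_lk_l\int_0^{\delta_a-\delta_b}\esin(x)\,dx-\sum_aP_a\delta_a$ is unchanged by adding a constant on a component, and it grows quadratically modulo such constants. Any minimizer is a solution.

(b) Suppose $p_l\ne p'_l$, and orient $l=(a,b)$ so that $p_l>p'_l$. Put $\psi=\delta-\delta'$. Then $\psi_a>\psi_b$, so $l$ leaves the node set $U=\{\psi\ge\psi_a\}$. On every line leaving $U$, the outward value of $p-p'$ is positive. These values add up to the sum of $\out(\delta)-\out(\delta')$ over $U$.
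\end{proof}

By (b), a cohesive mode is unique up to a constant on each component, and its line flows are continuous in $P$. Replacing $\delta$ by $-\delta$ shows that they are odd. No line joins different islands. This proves the converse in Theorem~\ref{thm:rule}. Summing \eqref{eq:mode} over all nodes located in $S$ proves the converse in Theorem~\ref{thm:cut}.

Local stability of cohesive modes is standard \cite{dcb}, and we recall the argument. The derivative of $\out$ at the mode is a Laplacian with positive weights $k_l\cos(\delta_a-\delta_b)$. Its junction block is positive definite, since every retained junction is connected to a machine. Eliminating the junctions gives the linearization
\[
m\ddot x+D\dot x+\Lambda x=0.
\]
Here $m$ and $D$ are the diagonal matrices of inertias and dampings. The matrix $\Lambda$ is positive semidefinite, and its kernel consists of the rotations of the components. An eigenvalue $\mu$ with eigenvector $x$ satisfies
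\[
\mu^2x^*mx+\mu\,x^*Dx+x^*\Lambda x=0.
\]
Hence either $\operatorname{Re}\mu<0$, or $\mu=0$ and $x\in\ker\Lambda$. The zero eigenvalue is semisimple, because $\Lambda y=-Dx$ would give $x^*Dx=0$. The mode is thus exponentially stable modulo rotations.

\subsection*{Supplementary Note 2: Separation of Scales}

Fix $s$ with $0<s<\sin\gamma$. In a \emph{ranked} network, each line has a rank $\rho(l)\in\{0,\dots,R\}$, and all strands have rank $0$. Its \emph{$N$-th realization} replaces each line $l$ by a series chain of $N^{\rho(l)}$ lines of coupling $k_l$. This leaves the strands unchanged.

An \emph{ideal flow} is a flow $p$ on the surviving lines of a ranked network with three properties. It has prescribed net outflows. It satisfies $|p_l|\le sk_l$. Finally, there are node functions $\phi_0,\dots,\phi_R$, called its \emph{potentials}, such that on each surviving line $l=(a,b)$,
\begin{equation}\label{eq:ideal}
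\phi_\rho(a)-\phi_\rho(b)=
\begin{cases}
\arcsin(p_l/k_l),&\rho=\rho(l),\\
0,&\rho>\rho(l).
\end{cases}
\end{equation}
No condition is imposed when $\rho<\rho(l)$.

\begin{lemma}\label{lem:rank}
For each ranked wiring there are constants $C$ and $N_0$ with the following property. If $N\ge N_0$ and $(P,F)$ admits an ideal flow $p$, then the $N$-th realization has a $\gamma$-cohesive mode for $(P,F)$. Its flow along each chain $l$ is within $C/N$ of $p_l$.
\end{lemma}

\begin{proof}
The conditions on $\phi_\rho$ involve only surviving lines of rank at most $\rho$, and $\phi_\rho$ changes by at most $\pi/2$ along each of them. Subtract a constant on each component of the subnetwork formed by these lines. We may then assume that $|\phi_\rho|$ is at most $\pi/2$ times the number of nodes. All estimates below are therefore uniform in $(P,F)$.

Put $\delta'=\sum_\rho N^\rho\phi_\rho$ at the original nodes, and interpolate linearly along the chains. By \eqref{eq:ideal}, the angle on each link of chain $l$ is $\arcsin(p_l/k_l)+O(1/N)$. Its flow is thus $p_l+O(1/N)$. The net outflow of $\delta'$ is exactly zero at the interior nodes of chains, and it is $P_a+O(1/N)$ at each original node $a$. The number of original nodes does not depend on $N$, so
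\[
\|\out(\delta')-P\|_1=O(1/N).
\]
Since $p$ exists, $P$ sums to zero on each component. Lemma~\ref{lem:mono} gives a solution of $\out(\delta)=P$ with flows $p_l+O(1/N)$. For large $N$ we have $sk_l+C/N<k_l\sin\gamma$ on every line, so this solution is $\gamma$-cohesive.
\end{proof}

\subsection*{Supplementary Note 3: Passive Circuits}

Fix the scenarios of a routing rule. Their injections are bounded and sum to zero on each island. Write $x_e=1$ if $e\notin F$ and $x_e=0$ if $e\in F$.

A \emph{circuit at site $u$} is a ranked network of junctions, possibly spread over all sites, with two further pieces of data:
\begin{itemize}
\item two \emph{outlets} $o^+,o^-$, which are junctions at $u$ that meet no line of rank $0$;
\item weights $\lambda_a\ge0$ on the junctions, whose total at a site is the same for every site. We call this total the \emph{intake}.
\end{itemize}
The circuit \emph{computes} a bounded function $g(P,F)$ if in every scenario it has an ideal flow of the following kind. Each junction $a$, located at site $v$, is supplied with $\lambda_aP_v$. The amounts $\pm g$ are withdrawn at $o^\pm$. Every potential vanishes at both outlets. Let $\mathcal C_u$ be the set of functions computed by circuits at $u$.

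For $|t|\le1$, let $\alpha(t)$ be the unique solution in $[-\pi/4,\pi/4]$ of $\sin\alpha+\sin2\alpha=t$. Define the odd function
\[
\sigma(t)=\sin\alpha(t).
\]

\begin{lemma}\label{lem:circ}
\textup{(a)} $P_u\in\mathcal C_u$.

\textup{(b)} $\mathcal C_u$ is a real vector space.

\textup{(c)} If $g\in\mathcal C_u$ and corridor $e$ joins $u$ to $v$, then $x_eg\in\mathcal C_v$.

\textup{(d)} If $g\in\mathcal C_u$ and $\sup|g|\le s$, then $\sigma(g)\in\mathcal C_u$.
\end{lemma}

\begin{proof}
Weights, flows and potentials that are not specified are zero.

(a) Take a copy of $G$, with a junction $v'$ at each site $v$ and one strand in each corridor. At $u$, add a junction $h$, the two outlets, and lines $ho^+$ and $u'o^-$ of rank $1$. Give all lines a coupling $k>\sup\|P\|_1/s$. Give weight $1$ to $h$ and to every $v'$ with $v\ne u$. The intake is then $1$.

Send $P_u$ from $h$ to $o^+$, and $-P_u$ from $u'$ to $o^-$. The copy of $G-F$ must then carry a flow with net outflows exactly $P$. Lemma~\ref{lem:mono}, with $\delta'=0$ in part (b), gives such a flow bounded by $\|P\|_1\le sk$. Use its phases as $\phi_0$ on the copy. With $\theta=\arcsin(P_u/k)$, set $\phi_1(h)=\theta$ and $\phi_1(v')=-\theta$ for all $v$. Then \eqref{eq:ideal} holds.

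(b) Multiplying all couplings and weights by a positive number multiplies $g$ by that number. Exchanging the outlets changes its sign. To add two functions, take disjoint circuits for them and identify corresponding outlets. The potentials agree there because they vanish.

For (c) and (d), start from a circuit for $g$. Rename its outlets $h^\pm$, raise every positive rank by $2$, and renumber the potentials to match. We will add new outlets and lines of ranks $0$, $1$ and $2$, which touch the old circuit only at $h^\pm$.

Extend the old potentials of rank at least $3$ by zero. They vanish at $h^\pm$, so they have no drop along new lines. Keep $\phi_0$ on the old nodes. The new potentials $\phi_1,\phi_2$ will vanish at all old nodes except $h^\pm$. They therefore have no drop along old lines of rank $0$, none of which meets $h^\pm$. It remains to check conservation at $h^\pm$ and the new nodes, and \eqref{eq:ideal} for $\phi_0,\phi_1,\phi_2$ on the new lines.

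(c) Add junctions $z^\pm$ and outlets $o^\pm$ at $v$. Add strands $h^\pm z^\pm$ in corridor $e$, lines $z^\pm o^\pm$ of rank $1$, and a bypass $h^+h^-$ of rank $2$. Give them all a coupling $k>\sup|g|/s$, and put $\theta=\arcsin(g/k)$.

If $e\notin F$, send $\pm g$ along $h^\pm\to z^\pm\to o^\pm$, and set
\[
\phi_0(z^\pm)=\mp\theta,\qquad \phi_1(h^\pm)=\phi_1(z^\pm)=\pm\theta .
\]
The bypass carries nothing, consistently with $\phi_2=0$.

If $e\in F$, send $g$ through the bypass and set $\phi_2(h^\pm)=\pm\theta/2$. This is allowed because no surviving line of rank below $2$ meets $h^\pm$. The outlets receive nothing.

(d) Add outlets $o^\pm$ at $u$ and the lines $h^+h^-$, $h^+o^+$ and $h^-o^-$, all of rank $1$ and coupling $1$. Set $\phi_1(h^\pm)=\pm\alpha$, where $\alpha=\alpha(g)$. The three flows are $\sin2\alpha$, $\sin\alpha$ and $-\sin\alpha$. Conservation at $h^\pm$ is the definition of $\alpha$. Since $\sin\alpha$ and $\sin2\alpha$ have the same sign, each is at most $|g|\le s$ in magnitude. The outlets receive $\pm\sigma(g)$.
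\end{proof}

\subsection*{Supplementary Note 4: Computing a Routing Rule}

For a connected subgraph $I$, let $\mathcal A_I$ be the span of the following functions of $P|_{V_I}$: all linear forms, and all functions $\sigma(\xi(P))$ in which $\xi$ is a linear form with $|\xi|\le s$ on $\mathcal P_I$ and in every scenario.

\begin{lemma}\label{lem:dense}
Every continuous odd function on $\mathcal P_I$ is a uniform limit of elements of $\mathcal A_I$.
\end{lemma}

\begin{proof}
The value $y=\sigma(t)$ satisfies $t=y(1+2\sqrt{1-y^2})$. Equivalently, $y=t\,\psi(y^2)$, where
\[
\psi(z)=\frac1{3-2(1-\sqrt{1-z})}.
\]
Every Taylor coefficient of $1-\sqrt{1-z}$ of positive degree is positive. Hence every Taylor coefficient of $\psi$ is positive. By Lagrange inversion, $\sigma$ is analytic near $0$, and for odd $q$ its coefficient of $t^q$ is
\[
q^{-1}\,[z^{(q-1)/2}]\,\psi(z)^q>0 .
\]
As in \cite{leshno}, we now take finite differences. As $h\to0$,
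\[
h^{-q}\sum_{i=0}^q(-1)^{q-i}\binom qi\sigma(iht)\longrightarrow\sigma^{(q)}(0)\,t^q
\]
uniformly for bounded $t$. Substitute $t=\xi(P)$ for an arbitrary linear form $\xi$. For small $h$ the left side belongs to $\mathcal A_I$, so $\xi^q$ lies in the closure of $\mathcal A_I$. By polarization, these powers span the odd polynomials. Odd polynomials are dense in the continuous odd functions on $\mathcal P_I$: apply the Weierstrass theorem and take odd parts.
\end{proof}

The next lemma combines the rules for all islands into one computable flow. It matters that conservation is exact.

\begin{lemma}\label{lem:policy}
Let every $f^I$ be continuous and odd, and let $\varepsilon'>0$. There are functions $\hat f_e$, each computed by a circuit at the head of $e$, such that in every scenario
\begin{equation}\label{eq:exact}
B\hat f=P,\qquad \hat f_e=0\quad(e\in F),
\end{equation}
and $|\hat f_e-f_e^I(P|_{V_I})|\le\varepsilon'$ for every corridor $e$ of every island $I$.
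\end{lemma}

\begin{proof}
Choose a linear map $T_I$ with $B_IT_IP=P$ for zero-sum $P$, and a basis $(\chi_\nu)$ of $\ker B_I$. Then
\[
f^I(P)=T_IP+\sum_\nu\zeta_\nu(P)\chi_\nu
\]
with continuous odd coefficients $\zeta_\nu$. Replace each coefficient by a close approximation from Lemma~\ref{lem:dense}. This gives a map $\hat f^I$ with components in $\mathcal A_I$. On $\mathcal P_I$ it is within $\varepsilon'$ of $f^I$ in each component, and it satisfies $B_I\hat f^I(P)=P$.

For $U\subseteq E$ write $x_U=\prod_{e\in U}x_e$. Let $\Gamma_I$ be the set of corridors outside $E_I$ with at least one end in $V_I$. The indicator that $I$ is an island is $x_{E_I}\prod_{e\in\Gamma_I}(1-x_e)$. Expanding this product, define
\begin{equation}\label{eq:gate}
\hat f_e=\sum_{I:\,e\in E_I}\ \sum_{J\subseteq\Gamma_I}(-1)^{|J|}\,x_{E_I\cup J}\,\hat f^I_e(P|_{V_I}).
\end{equation}
This equals $\hat f^I_e$ when $e$ belongs to the island $I$, and it vanishes when $e\in F$. So \eqref{eq:exact} and the error bound hold.

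It remains to compute each term of \eqref{eq:gate} at the head $v$ of $e$. The corridor set $U=E_I\cup J$ is connected. For each $i\in V_I$, there is therefore a walk from $i$ to $v$ that uses every corridor of $U$ and no other. Apply Lemma~\ref{lem:circ}(a) at $i$ and then (c) along the walk. Since each $x_{e'}$ is $0$ or $1$, this gives $x_UP_i\in\mathcal C_v$.

By (b), $x_U\xi(P)\in\mathcal C_v$ for every linear form $\xi$ in $P|_{V_I}$. When $|\xi|\le s$, part (d) gives
\[
x_U\,\sigma(\xi(P))=\sigma(x_U\xi(P))\in\mathcal C_v .
\]
A final use of (b) shows that $\hat f_e\in\mathcal C_v$.
\end{proof}

\subsection*{Supplementary Note 5: Assembly of the Wiring}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
By compactness, choose $0<r_1<s<\sin\gamma$ with $|f_e^I|<r_1K_e$ throughout. Apply Lemma~\ref{lem:policy} with $\varepsilon'\le\varepsilon/2$ so small that $|\hat f_e|\le r_1K_e$ in every scenario. Take disjoint circuits for the $\hat f_e$, with outlets $o_e^\pm$. Let $c_1$ be the sum of their intakes and $c_2$ the sum of the couplings of all their strands.

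Choose an integer $L\ge2$ so large that
\[
K'_e:=K_e-c_2/L\ge r_1K_e/s\quad\text{for all }e.
\]
Put $\beta=(1+c_1/L)^{-1}$, $\mathcal J=\{1,\dots,L\}^E$ and $Q=L^{|E|}$. Let $\mathbf 1_e$ be the unit vector of $\mathbb Z^E$ in direction $e$. The ranked wiring has three parts.

\emph{Lattice.} At each site $v$, place junctions $(v,j)$ for $j\in\mathcal J$, each of weight $\beta/Q$. For each corridor $e$ from $u$ to $v$ and each $j\in\mathcal J$, lay a strand of coupling $K'_e/Q$ from $(u,j)$ to $(v,j+\mathbf 1_e)$. When $j_e=L$, the second endpoint is an additional junction of weight zero, called an \emph{exit} of $e$. The junctions $(v,j)$ with $j\in\mathcal J$ and $j_e=1$ are the \emph{entries} of $e$. There are $Q/L$ entries and $Q/L$ exits, all located at the head $v$.

\emph{Circuits.} Multiply the couplings and weights of the circuits by $\beta/L$, and raise their positive ranks by $1$. Join $o_e^+$ to every entry of $e$, and join every exit of $e$ to $o_e^-$. These local lines have rank $1$ and coupling $K'_e/Q$.

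\emph{Feeders.} The weights $\lambda_a$ at each site now add up to $\beta+\beta c_1/L=1$. Choose any numbers $\kappa_v>\sup|P_v|/s$, and a rank $R$ larger than all ranks used so far. Join machine $v$ to each junction $a$ at $v$ with $\lambda_a>0$ by a line of rank $R$ and coupling $\kappa_v\lambda_a$.

The strands of corridor $e$ have total coupling at most $K'_e+\beta c_2/L\le K_e$. The wiring is thus within budget.

Fix a scenario. Let the feeder from $v$ to $a$ carry $\lambda_aP_v$, and let the circuits carry their scaled ideal flows. Let every lattice strand of $e$ carry $\beta\hat f_e/Q$. Give the same flow to each line from $o_e^+$ to an entry, and to each line from an exit to $o_e^-$. By \eqref{eq:exact}, this assigns zero flow to failed strands.

We check conservation. Machine $v$ sends out $P_v$. The outlets $o_e^\pm$ pass on $\pm\beta\hat f_e/L$, which is what their scaled circuit delivers. Each exit passes on what it receives. Now take $(v,j)$ with $j\in\mathcal J$. For each corridor $e$ with tail $v$, it sends out $\beta\hat f_e/Q$. For each $e$ with head $v$, it receives $\beta\hat f_e/Q$, from a strand if $j_e>1$ and from $o_e^+$ if $j_e=1$. Its net outflow on these lines is
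\[
\beta(B\hat f)_v/Q=\beta P_v/Q,
\]
which is what its feeder supplies.

For the potentials, put $\theta_e=\arcsin(\beta\hat f_e/K'_e)$. The choice of $L$ gives $|\sin\theta_e|\le s$. On the lattice, including the exits, set
\[
\phi_0(v,j)=-\sum_{e\in E}j_e\theta_e .
\]
Its drop along each strand of $e$ is $\theta_e$, as required. On the circuits, keep their own $\phi_0$. Set $\phi_1(o_e^\pm)=\pm\theta_e$ and $\phi_1=0$ elsewhere. This has the required drops on the lines of rank $1$. It has none on lines of rank $0$, since these avoid the outlets.

For $2\le\rho<R$, extend the renumbered potentials of the circuits by zero. They vanish at the outlets, so they have no drop on the lattice or on the lines of rank $1$. Finally, set $\phi_R=\arcsin(P_v/\kappa_v)$ at machine $v$ and $\phi_R=0$ at all junctions. The other potentials may be taken to be zero at the machines.

This is an ideal flow in every scenario. By Lemma~\ref{lem:rank}, one realization with large $N$ has a $\gamma$-cohesive mode in all of them. Its total flow in corridor $e$ differs from $\beta\hat f_e$ by at most $c_2/L+O(1/N)$. The constants $c_1,c_2$ were fixed before $L$. Taking first $L$ and then $N$ large brings this flow within $\varepsilon/2$ of $\hat f_e$.
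\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Choose $r<r_0<\sin\gamma$, and let $\mathcal P_I=\{B_If:|f_e|\le rK_e\}$. By \eqref{eq:gale}, the scenarios are exactly the pairs with $P\in rZ_F$. Let $f^I(P)$ minimize
\[
-\sum_{e\in E_I}\log\big(r_0^2K_e^2-f_e^2\big)
\]
subject to $B_If=P$ and $|f_e|<r_0K_e$. The feasible set is nonempty and convex. The objective tends to infinity at its relative boundary and has a positive definite Hessian. So the minimizer exists and is unique. It is continuous in $P$ by the implicit function theorem, and odd by uniqueness. Theorem~\ref{thm:rule} now supplies the wiring.

If a corridor $e$ from $u$ to $v$ survives, then machines $u$ and $v$ are joined by the path
\begin{equation}\label{eq:path}
u\to(u,j)\to(v,j+\mathbf 1_e)\to v,\qquad j=(1,\dots,1).
\end{equation}
The machines of each island therefore lie in one component. The remaining claims follow from Supplementary Note 1.
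\end{proof}

Suppose now that the junctions are given positive inertia and damping, with $A_a=0$. On each island, the injections change in $\ell^1$ norm by at most $2|\Delta\omega_{sync}|$ times the total junction damping. The flows above stay uniformly below $k_l\sin\gamma$. By Lemma~\ref{lem:mono}, the mode persists when this change is small. The eigenvalue argument of Supplementary Note 1, applied to all nodes, shows that it remains stable.

\subsection*{Supplementary Note 6: Transient Synchronization}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
Let $X$ be the space of zero-sum vectors in $\R^n$, with the Euclidean norm. If $G-F$ is connected, every nontrivial cut contains a surviving corridor. Hence $Z$ contains the ball of radius $r_*=\min_eK_e/\sqrt n$ about $0$ in $X$, whatever the family $\mathcal F$.

Choose $r<r'<\sin\gamma$ and put $\eta=(r'-r)r_*/6$. By convexity, every point of $X$ within $6\eta$ of $rZ$ lies in $r'Z$. Build the wiring of Theorem~\ref{thm:cut} for $r'$, taking $\kappa_i=\kappa D_i$. We choose $\kappa$ large first and $N$ large afterwards.

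\emph{Step 1: the mesh acts as a hub.} In this proof, $\delta$ denotes the vector of machine phases. Define
\[
\tau=\frac{N^R}{\kappa},\qquad(\Pi y)_i=y_i-D_i\frac{\sum_jy_j}{\sum_jD_j},
\]
and $w(\delta)=\tau^{-1}\Pi D\delta$. The map $\Pi$ projects onto $X$, and $P=\Pi A$. The vector $w(\delta)$ determines $\delta$ up to a common rotation.

Let $G-F$ be connected and $P\in r'Z_F$, and let $\Theta_F(P)$ be the machine phases of the cohesive mode. By Lemma~\ref{lem:rank}, the phase drop along a feeder of machine $i$ is
\[
N^R\big(\arcsin(P_i/\kappa_i)+O(1/N)\big).
\]
The drop along a strand is less than $\pi/2$. Adding drops along the paths \eqref{eq:path} shows that, after a common rotation,
\[
\tau^{-1}D_i\,\Theta_F(P)_i=\kappa_i\arcsin(P_i/\kappa_i)+O(1/N).
\]
The first term on the right tends to $P_i$ uniformly as $\kappa\to\infty$. We can therefore choose $\kappa$ so that, for all large $N$ and all such $F$ and $P$,
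\begin{equation}\label{eq:hub}
|w(\Theta_F(P))-P|\le\eta .
\end{equation}

\emph{Step 2: elimination of the junctions.} Let
\[
\mathcal U=\{\delta:\dist(w(\delta),rZ)<5\eta\}.
\]
Take $\delta\in\mathcal U$ and $F\in\mathcal F$. The closed ball of radius $\eta$ about $w(\delta)$ in $X$ lies in $r'Z_F$. By \eqref{eq:hub}, the continuous map
\[
y\mapsto w(\delta)+y-w(\Theta_F(y))
\]
sends this ball into itself. Brouwer's theorem gives a fixed point $y$, and then $\Theta_F(y)$ equals $\delta$ up to rotation. So $\delta$ extends to $\gamma$-cohesive phases that solve the junction equations. The power outputs $y_F(\delta)=y$ of the machines satisfy
\begin{equation}\label{eq:y}
|y_F(\delta)-w(\delta)|\le\eta .
\end{equation}

The cohesive extension is unique. Suppose two extensions have flows $p,p'$ and phase difference $\psi$. Then $\psi$ vanishes at the machines, and $p-p'$ is conserved at the junctions. Summation by parts gives $\sum_l(p_l-p_l')(\psi_a-\psi_b)=0$. Each term is positive unless $\psi_a=\psi_b$, so $\psi=0$.

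The junction block of the Laplacian is positive definite, so the extension is smooth in $\delta$ by the implicit function theorem. On $\mathcal U$, the cohesive solutions of \eqref{eq:swing} are thus the solutions of
\begin{equation}\label{eq:ode}
m\ddot\delta+D\dot\delta=A(t)-y_{F(t)}(\delta).
\end{equation}
These exist locally and are unique, in the sense of Carath\'eodory.

\emph{Step 3: the solution stays in $\mathcal U$.} The output of a machine leaves its site through strands, so it is at most $K(E)$ in magnitude. By \eqref{eq:ode}, as long as $\delta\in\mathcal U$,
\[
|\dot\delta_i|\le\max\{\Omega,(\Omega+K(E))/D_i\}.
\]
This bound does not depend on $N$. Put
\[
q=w(\delta)+\tau^{-1}\Pi m\dot\delta .
\]
Take $N$ so large that this velocity bound gives $|q-w(\delta)|\le\eta$, and that $|w(x)|\le\eta$ whenever all $|x_i|\le\Omega$. By \eqref{eq:hub} and the initial condition, $w(\delta(0))$ is within $2\eta$ of $rZ$. Hence $\delta(0)\in\mathcal U$, and $q(0)$ is within $3\eta$ of $rZ$.

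Write $y=y_{F(t)}(\delta)$. Applying $\Pi$ to \eqref{eq:ode} gives $\tau\dot q=P-y$. Equivalently, $\tau\dot q=-q+g$ with $g=P+(q-y)$. By \eqref{eq:y}, $g(t)$ is within $2\eta$ of $rZ$. Now
\[
q(t)=e^{-t/\tau}q(0)+\int_0^t\tau^{-1}e^{-(t-t')/\tau}g(t')\,dt'
\]
is an average of points within $3\eta$ of the convex set $rZ$. It follows that $\dist(q,rZ)\le3\eta$ and $\dist(w(\delta),rZ)\le4\eta$. Modulo rotation, $\delta$ stays in a compact subset of $\mathcal U$, with bounded velocity. The solution therefore exists for all time and is $\gamma$-cohesive.

\emph{Step 4: convergence.} Once $A$ and $F$ are constant, pass to the frame rotating at $\Delta\omega_{sync}$. The energy
\[
\mathcal E=\tfrac12\sum_im_i\dot\delta_i^2-\sum_iP_i\delta_i-\sum_{l=(a,b)}k_l\cos(\delta_a-\delta_b)
\]
is invariant under rotation. By \eqref{eq:swing}, $\dot{\mathcal E}=-\sum_iD_i\dot\delta_i^2$. The trajectory is precompact modulo rotation. LaSalle's principle shows that each of its limit points has $\dot\delta=0$ and $y_F(\delta)=P$. The only such point is the cohesive mode.
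\end{proof}

\subsection*{Supplementary Note 7: Mass Comparisons}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
(a) The maximum of $|P(S)|$ over $\mathcal H$ is the right side of \eqref{eq:lp}. So the corridor totals of any admissible wiring satisfy \eqref{eq:lp}. Conversely, let $K$ satisfy \eqref{eq:lp}. Apply Theorem~\ref{thm:cut} with budgets $(1+\varepsilon)K_e+\varepsilon$, with $\gamma=\pi/2$ and with $r=1/(1+\varepsilon)$. Then let $\varepsilon\to0$.

(b) We use Bourgain's embedding theorem in its cut form \cite{bourgain,llr}. For any metric $d$ on $n$ points there are weights $\mu_S\ge0$ such that the total weight $\tilde d(i,j)$ of the sets separating $i$ from $j$ satisfies $\tilde d\le d\le C_0(\log n)\tilde d$. Here $C_0$ is absolute. For $K$ satisfying \eqref{eq:lp},
\begin{align*}
\sum_ed_eK_e&\ge\sum_S\mu_SK(\partial S)\ge\sum_S\mu_S\frac{\bar P(S)\bar P(V\setminus S)}{\bar P(V)}\\
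&=\frac1{2\bar P(V)}\sum_{i,j}\bar P_i\bar P_j\,\tilde d(i,j)\ge\frac{M_{hub}}{2C_0\log n}.
\end{align*}

For sharpness, take $3$-regular expander graphs, for which $|\partial S|\ge h_0\min\{|S|,n-|S|\}$ with a fixed $h_0>0$. Set $\bar P_i=d_e=1$. Then $K_e=1/h_0$ satisfies \eqref{eq:lp}, so $M_{pas}\le3n/(2h_0)$. A ball of radius $t$ has at most $3\cdot2^t$ sites, so $M_{hub}\ge\frac n2\log_2(n/6)$.

Now take an admissible wiring with linear lines and corridor totals $K_e$. Its corridor flows $f_e(P)$ are linear on the span of $\mathcal H$. They satisfy $Bf(P)=P$ on this span and $|f_e(P)|\le K_e$ on $\mathcal H$. Define
\[
\bar d(v)=\sum_i\frac{\bar P_i\,d(i,v)}{\bar P(V)},\qquad
Y^v_i=\frac{\bar P_i}2\big(\bar d(v)-d(i,v)\big).
\]
Each $Y^v$ lies in the span of $\mathcal H$. For a corridor $e$ from $u$ to $v$, the triangle inequality gives $Y^u-Y^v\in d_e\mathcal H$. Therefore
\begin{align*}
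\sum_ed_eK_e&\ge\sum_{e=(u,v)}\big(f_e(Y^u)-f_e(Y^v)\big)=\sum_v\big(Bf(Y^v)\big)_v\\
&=\sum_vY_v^v=\tfrac12\sum_v\bar P_v\,\bar d(v)\ge\tfrac12M_{hub}.
\end{align*}

(c) Fekete and Meijer \cite{fekete} proved the following for an even number of points in the Euclidean plane. The least total distance from the points to a freely chosen center is at most $2/\sqrt3$ times the greatest length of a perfect matching. By continuity, points may be repeated.

Suppose first that the $\bar P_i$ are even integers. Place $\bar P_i$ points at site $i$ and take a longest perfect matching. By Crofton's formula, there is a measure on straight lines under which the lines crossing any segment have measure equal to its length. A line that avoids the sites splits them into $S$ and $V\setminus S$. It crosses corridors of total coupling $K(\partial S)$, and it crosses at most $\min\{\bar P(S),\bar P(V\setminus S)\}$ segments of the matching. Integrating \eqref{eq:lp} over lines shows that $\sum_ed_eK_e$ is at least the length of the matching. This is at least $(\sqrt3/2)M_{hub}$.

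Rational bounds $\bar P_i$ follow by scaling, and real ones by approximation from below. For equality, take an equilateral triangle of side $1$ with $\bar P_i=1$. Then $M_{hub}=\sqrt3$, while $K_e=1/2$ on the three sides satisfies \eqref{eq:lp} with mass $3/2$.
\end{proof}

\end{document}
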